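\documentclass[onecolumn,nofootinbib,aps,pre]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title{Synchronization by Zero-Mean Disorder in Oscillator Networks:\\ A Symmetry Barrier and a Universality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a network of $N$ noisy phase oscillators synchronizes if its couplings are independent Gaussians of mean $J_0/N$ and variance $g^2/N$. The coupling function is a trigonometric polynomial, the initial data are independent and identically distributed, and $N\to\infty$ is taken before $t\to\infty$. If the coupling function has only odd harmonics, as in the Kuramoto model, we prove that the order parameter tends to zero whenever $|J_0|\le g$, for every frequency distribution and every positive noise level. Without this symmetry there is no such barrier. Given any Kuramoto--Daido model with polynomial coupling and bounded frequencies, we construct networks with $J_0=0$ that follow it with arbitrary accuracy on every time window of a prescribed length, and that stay near its attractors for all time. The construction uses high harmonics and an arbitrarily small fraction of strongly detuned oscillators. In an explicit example with two harmonics and two frequencies, increasing the disorder drives the network from incoherence to synchrony along Kuramoto's bifurcation curve, up to an arbitrarily small error and from any initial coherence larger than that error. The construction rests on an exact moment hierarchy, indexed by forests, for the dynamical mean-field theory.
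\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

In the Kuramoto model, synchrony appears when a uniform attraction overcomes noise and the spread of frequencies~\cite{Kuramoto,Strogatz}. Couplings of random sign and size $N^{-1/2}$ behave differently. They frustrate the oscillators, and the work on such networks has centered on incoherent states, slow relaxation and chaos~\cite{Daido,StillerRadons,PRE1,PRE2,Kati,LeonPazo}. When the couplings $W_{ij}$ and $W_{ji}$ are independent, the large network is described by a dynamical mean-field theory (DMFT): one oscillator moves in a self-consistent Gaussian field.

Reddy~\cite{Reddy} recently formulated this theory on the circle for an arbitrary coupling function $H$, with a mean channel of strength $J_0$ and a random channel of strength $g$. The aim was to predict the synchronization of a network from the Fourier coefficients of a phase response curve. The thresholds found there are those of the mean channel, at $g=0$. This leaves the main question about the combined model open. How much mean coupling does synchrony need in the presence of disorder, and does it need any?

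We show that the answer depends on a symmetry of $H$. Throughout, $H$ is a trigonometric polynomial, the initial data are i.i.d.\ and independent of the couplings, and the thermodynamic limit is taken first.

\emph{(i) A barrier for odd harmonics.}
If $H(\Delta+\pi)=-H(\Delta)$ and noise is present, the Kuramoto order parameter tends to zero whenever $|J_0|\le g$ (Theorem~\ref{thm:barrier}). The condition does not involve the frequencies, the noise level, the amplitude of $H$ or the initial law. Without noise, incoherence is still stable for all time when $|J_0|<g$.

\emph{(ii) Universality of the random channel.}
For general $H$, the random channel can do whatever the mean channel does. Take any noisy mean-field model with polynomial coupling $\Gamma$ and bounded frequencies. We construct networks with $J_0=0$ that approximate its dynamics, uniformly in the starting time (Theorem~\ref{thm:universal} and Corollary~\ref{cor:attractor}). Their coupling function contains only high harmonics, and a small fraction of their oscillators is strongly detuned.

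\emph{(iii) A Kuramoto transition driven by disorder.}
Two adjacent harmonics and two frequencies suffice. In an explicit family of networks the long-time order parameter is, within a prescribed error, that of the Kuramoto model with coupling $2g^4$, provided the initial coherence exceeds that error (Theorem~\ref{thm:example}). Couplings of zero mean, with no correlation between $W_{ij}$ and $W_{ji}$, can therefore produce and sustain nearly perfect synchrony.

The mechanism behind (ii) and (iii) is as follows. At second order in $g$, a random link drags the receiving oscillator toward the frequency of the sender, whatever the sign of the link. The drag vanishes between oscillators of equal frequency. A detuned minority, however, is slowed by the majority at a rate that depends on its phase. It accumulates at certain phases and drags the majority in turn. This exchange, together with the other terms of order $g^4$, gives a coherent interaction within the majority whose shape can be prescribed.

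Section~\ref{sec:model} defines the model and Sec.~\ref{sec:dmft} constructs its thermodynamic limit. Section~\ref{sec:barrier} proves the barrier. Section~\ref{sec:hierarchy} derives the exact hierarchy, which Sec.~\ref{sec:limit} uses to prove universality. Section~\ref{sec:example} treats the example and compares the results with earlier work, and Sec.~\ref{sec:discussion} lists what remains open.

\section{Model}
\label{sec:model}

The phases $\theta_i\in S^1=\mathbb R/2\pi\mathbb Z$ obey
\begin{equation}
\label{eq:model}
d\theta_i=\Big[\omega_i+\sum_{j=1}^N W_{ij}H(\theta_i-\theta_j)\Big]dt+\sqrt{2D}\,dB_i,
\qquad W_{ij}=\frac{J_0}{N}+g\widetilde W_{ij}.
\end{equation}
The $\widetilde W_{ij}$ are i.i.d.\ $\mathcal N(0,1/N)$, the $B_i$ are independent Brownian motions, and the pairs $(\theta_i(0),\omega_i)$ are i.i.d.\ with a law $\lambda$. These three families are independent. We assume $g>0$ and $D\ge0$, and we take
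\begin{equation}
H(\Delta)=\sum_m h_m\ee^{\ii m\Delta},\qquad h_{-m}=\overline{h_m},
\end{equation}
with finitely many nonzero terms. With this order of arguments, Kuramoto attraction is $H=-\sin$ with $J_0>0$. The order parameters are
\begin{equation}
Z_m(t)=\lim_{N\to\infty}\frac1N\sum_{j=1}^N\ee^{\ii m\theta_j(t)}.
\end{equation}
Proposition~\ref{prop:dmft} shows that the limit exists in probability and is deterministic. For a measure $\rho$ we write $\langle f\rangle_\rho=\int f\,d\rho$ and $K*\rho(\theta)=\int K(\theta-\theta')\,d\rho(\theta')$. Primes on test functions denote derivatives in $\theta$.

\section{Single-Site Dynamics on One Gaussian Space}
\label{sec:dmft}

\subsection{The coupling operator}

Let $\Omega$ be the probability space generated by a pair $(\theta_0,\omega)$ of law $\lambda$, a Brownian motion $B$ and standard Gaussians $\gamma_1,\gamma_2,\dots$, all independent. Choose a real orthonormal basis $(e_l)$ of $L^2(\Omega)$ and define a linear isometry by $\cW e_l=\gamma_l$. The variables $\cW X$ form a centered Gaussian family, independent of $(\theta_0,\omega,B)$, with $\E[\cW X\,\cW X']=\E[XX']$. Since $\cW$ maps $L^2(\Omega)$ into itself, it can be applied repeatedly, like the matrix $\widetilde W$.

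Put $\cJ X=J_0\E X+g\cW X$. The single-site equation is
\begin{equation}
\label{eq:dmft}
d\theta_t=[\omega+G(t,\theta_t)]\,dt+\sqrt{2D}\,dB_t,\qquad
G(t,y)=\sum_m h_m\ee^{\ii my}\,\cJ(\ee^{-\ii m\theta_t}).
\end{equation}
The field $G$ is Gaussian and independent of $(\theta_0,\omega,B)$. Its mean is $J_0\E H(y-\theta_t)$ and its covariance is $g^2\E[H(y-\theta_t)H(y'-\theta_{t'})]$. Thus \eqref{eq:dmft} is the DMFT of Ref.~\cite{Reddy}, up to sign conventions.

\subsection{Thermodynamic limit}

Finite-time limits of this kind are well established~\cite{BAG,CT,DG,AH}. We include a short proof in the form we need. It uses the following case of Ref.~\cite[Theorem 5.4]{Yang}, which rests on Gaussian conditioning~\cite{Bolthausen}.

Let $\xi_i$ be i.i.d.\ vectors independent of $\widetilde W$. Define finitely many vectors $y^l=\widetilde Wx^l$, where $x^l_i$ is a fixed bounded measurable function of $(\xi_i,y_i^1,\dots,y_i^{l-1})$. Then the empirical average of any measurable function of $(\xi_i,y_i^1,y_i^2,\dots)$ that is bounded by a polynomial in the $y$'s converges to its expectation. In the limit the $y^l$ are centered Gaussians, independent of $\xi$, with $\E y^ly^{l'}=\E x^lx^{l'}$.

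\begin{proposition}
\label{prop:dmft}
Equation~\eqref{eq:dmft} has a unique solution. For each $t$ and each bounded continuous $f$, the average $N^{-1}\sum_if(\theta_i(t),\omega_i)$ converges in probability to $\E f(\theta_t,\omega)$.
\end{proposition}

\begin{proof}
Lift the phases to $\mathbb R$. Set $b(\theta)=\sum_mh_m\ee^{\ii m\theta}\cJ(\ee^{-\ii m\theta})$ and $\|X\|_*=\|\min(|X|,1)\|_2$. Let $Y_m=\cJ(\ee^{-\ii m\vartheta})$. Splitting according to whether $|Y_m|\le L$ gives, for $L\ge1$,
\begin{equation}
\label{eq:osgood}
\|b(\theta)-b(\vartheta)\|_2\le CL\|\theta-\vartheta\|_*+C\sum_{m:\,h_m\ne0}\|Y_m1_{|Y_m|>L}\|_2 .
\end{equation}
The last sum is at most $C\ee^{-cL^2}$, because $Y_m$ is Gaussian with bounded mean and variance. Consider the Euler scheme
\[
\theta^\tau_t=\theta_0+\omega t+\sqrt{2D}B_t+\int_0^tb(\theta^\tau_{[s]})\,ds,\qquad [s]=\tau\lfloor s/\tau\rfloor .
\]
It satisfies $\|\theta^\tau_s-\theta^\tau_{[s]}\|_*\le r(\tau)$, with $r(\tau)\to0$ as $\tau\to0$. By Gronwall's lemma,
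\begin{equation}
\label{eq:gronwall}
\sup_{t\le T}\|\theta^\tau_t-\theta^{\tau'}_t\|_2\le C\ee^{CLT}\big[r(\tau)+r(\tau')+\ee^{-cL^2}\big].
\end{equation}
Let $\tau,\tau'\to0$ and then $L\to\infty$. The schemes converge to a solution, and the same estimate gives uniqueness.

For the network, use the normalized Euclidean norm and replace $\cJ$ by $W$, whose operator norm is bounded with probability tending to one. Inequality~\eqref{eq:osgood} still holds. Run the Euler scheme with the empirical means in the $J_0$ term replaced by their values on $\Omega$. By the quoted theorem, its empirical law converges to the law of the scheme on $\Omega$. In particular the replacement costs $o(1)$, and the tail terms in \eqref{eq:osgood} converge to Gaussian tails. So the distance between the network and its scheme obeys the bound \eqref{eq:gronwall}, without $r(\tau')$, up to $o(1)$ in probability. Let $N\to\infty$, then $\tau\to0$, then $L\to\infty$.
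\end{proof}

\section{Odd Harmonics: A Barrier to Synchronization}
\label{sec:barrier}

For probability measures $P,P'$ with densities $p,p'$ relative to a common measure, define
\begin{equation}
\delta(P,P')=\frac12\int\frac{(p-p')^2}{p+p'}=1-\int\frac{2pp'}{p+p'}\in[0,1].
\end{equation}
Call $\theta\mapsto\theta+\pi$ the \emph{flip}, and let $\delta_{\rm in}$ be the value of $\delta$ for $\lambda$ and its flip. It vanishes if the initial phases are uniform and independent of the frequencies.

\begin{theorem}
\label{thm:barrier}
Suppose that $h_m=0$ for all even $m$, including $m=0$. Let $\lambda$ be arbitrary, put $\kappa=J_0^2/g^2$, and let $m$ be odd.

(a) If $D>0$, then $\limsup_{t\to\infty}|Z_m(t)|^2$ is at most the largest root of $a=1-\ee^{-\kappa a}$. In particular, $Z_m(t)\to0$ whenever $|J_0|\le g$.

(b) If $D\ge0$ and $|J_0|<g$, then $|Z_m(t)|^2\le\delta_{\rm in}/(1-\kappa)$ for all $t\ge0$.
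\end{theorem}

The idea is that an oscillator can tell the two halves of the circle apart only through the mean of its field, and the random part of the field masks that mean.

\begin{proof}
We use three properties of $\delta$. First, it is an $f$-divergence, so it does not increase under a common Markov kernel. By the second formula above it is also Lipschitz in total variation.

Second, suppose that $P'$ is the image of $P$ under an involution and that $X$ is odd under it. Then $\E_PX=\frac12\int X(p-p')$, and Cauchy--Schwarz gives
\begin{equation}
\label{eq:cs}
|\E_PX|^2\le\delta(P,P')\,\E_P|X|^2 .
\end{equation}

Third, let $Q_\pm$ be the shifts of a centered Gaussian measure by opposite Cameron--Martin vectors of norm $r$. Their densities are $\ee^{\pm\xi-r^2/2}$, with $\xi\sim\mathcal N(0,r^2)$. Jensen's inequality gives
\begin{equation}
\label{eq:product}
1-\delta(P\otimes Q_+,P'\otimes Q_-)
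=\int\E\,\frac{2pp'\,\ee^{-r^2/2}}{p\,\ee^{\xi}+p'\ee^{-\xi}}
\ge\big(1-\delta(P,P')\big)\ee^{-r^2}.
\end{equation}

Let $\delta_s$ be the value of $\delta$ for the law of $(\theta_t)_{t\ge s}$ and its flip. It is nonincreasing in $s$, and \eqref{eq:cs} gives $|Z_m(t)|^2\le\delta_s$ for $t\ge s$.

Let $\Pi_s$ be the projection in $L^2(\Omega)$ onto the closed span of the variables $X_{t,y}=H(y-\theta_t)$, with $t\ge s$ and $y\in S^1$. These variables are odd under the flip, so \eqref{eq:cs} gives $\|\Pi_s1\|_2^2\le\delta_s$. For $t\ge s$,
\[
G(t,y)=g\Big(\cW X_{t,y}+\frac{J_0}{g}\,\E[X_{t,y}\,\Pi_s1]\Big).
\]
Hence the field $(G(t,\cdot))_{t\ge s}$ is a centered Gaussian field shifted by a Cameron--Martin vector of squared norm at most $\kappa\delta_s$. The field $-G$ has the opposite shift.

For a given field, the stochastic equation in \eqref{eq:dmft} determines the path from $(\theta_0,\omega,B)$. Since $G(t,y+\pi)=-G(t,y)$, the flipped path is the one determined by $(\theta_0+\pi,\omega,B)$ and the field $-G$. The first property and \eqref{eq:product} therefore give
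\[
1-\delta_0\ge(1-\delta_{\rm in})\ee^{-\kappa\delta_0}\ge1-\delta_{\rm in}-\kappa\delta_0 .
\]
This proves (b).

For (a), let $\hat\theta$ start at time $s$ from an independent uniform phase, with the same $\omega$ and $G$. Its initial law is invariant under the flip. By the same argument, the value of $\delta$ for $\hat\theta$ and its flip is at most $1-\ee^{-\kappa\delta_s}$. We claim that the laws of $\theta$ and $\hat\theta$ on $[t,\infty)$ approach each other in total variation as $t\to\infty$.

Given $(G,\omega)$, both are Markov processes with the same transition kernels. The variables $E_j=\int_j^{j+1}\sup_y|G(t,y)|^2dt$ have bounded expectations. By Fatou's lemma, almost surely there is a finite $E$ with $E_j\le E$ for infinitely many $j$. On such an interval, Girsanov's theorem bounds the relative entropy of the field-free transition law with respect to the true one by $E/4D$. The field-free law has a density bounded below by a constant depending only on $D$. So every set of length at least $\pi$ has true transition probability at least $c(E,D)>0$, from every starting point. Either a set or its complement has length at least $\pi$, so the kernel contracts total variation by the factor $1-c$. Dominated convergence proves the claim.

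It follows that $\delta_\infty=\lim_t\delta_t$ satisfies $\delta_\infty\le1-\ee^{-\kappa\delta_s}$ for every $s$. Hence $\delta_\infty\le1-\ee^{-\kappa\delta_\infty}$, and concavity gives (a).
\end{proof}

\section{An Exact Hierarchy on Forests}
\label{sec:hierarchy}

From now on the frequencies are bounded. We replace the non-Markovian equation~\eqref{eq:dmft} by an exact linear system for equal-time moments.

\subsection{It\^o calculus for the coupling operator}

Let $\cF_t$ be the smallest complete $\sigma$-field that makes $\theta_0$, $\omega$ and $(B_s)_{s\le t}$ measurable and satisfies $\cW L^2(\cF_t)\subset L^2(\cF_t)$. By minimality, $\cF_t$ is generated by these variables together with $\cW L^2(\cF_t)$. Therefore $B$ is an $\cF_t$-Brownian motion, and $\cW X$ is independent of $\cF_t$ whenever $X\perp L^2(\cF_t)$. The Euler schemes are adapted, and so is $\theta$.

Let $M,M'$ be continuous $L^2$ martingales starting at zero. Then $\cW M_t$ is an adapted Gaussian process with continuous variance, whose increments are independent of the past. So it has a version that is a continuous martingale, and
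\[
\langle\cW M,\cW M'\rangle_t=\E[M_tM'_t],\qquad\langle\cW M,B\rangle=0 .
\]
If $dX_a=b_a\,dt+dM_a$, with $b_a$ bounded in $L^2$, then $Y_a=\cW X_a$ satisfies $dY_a=\cW b_a\,dt+d\,\cW M_a$.

The Wick product $\wick{Y_1\cdots Y_r}$ is a polynomial in the $Y_a$ and the covariances $C_{ac}=\E Y_aY_c$~\cite{Janson}. Differentiating in $Y_a$ removes the factor $Y_a$. Differentiating in $C_{ac}$, for $a<c$, removes two factors and changes the sign. Moreover,
\begin{equation}
\label{eq:wick}
Y_0\,\wick{Y_1\cdots Y_r}=\wick{Y_0Y_1\cdots Y_r}+\sum_cC_{0c}\,\wick{\prod_{a\ne c}Y_a}\,.
\end{equation}
We have $dC_{ac}-d\langle Y_a,Y_c\rangle=\E[b_aX_c+X_ab_c]\,dt$. It\^o's formula and \eqref{eq:wick} thus give a Leibniz rule,
\begin{equation}
\label{eq:leibniz}
d\,\wick{Y_1\cdots Y_r}=\sum_a\wick{\cW b_a\prod_{c\ne a}Y_c}\;dt+\sum_a\wick{\prod_{c\ne a}Y_c}\;d\,\cW M_a .
\end{equation}

\subsection{Tree observables}

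Let $\cT$ be a finite rooted tree. Give each vertex $v$ a label $f_v(\theta,\omega)$, a trigonometric polynomial in $\theta$ with bounded coefficients. Define recursively
\begin{equation}
X_\cT(t)=f_{\rm root}(\theta_t,\omega)\;\wick{\prod_c\cW X_{\cT_c}(t)}\,,
\end{equation}
where $c$ runs over the children of the root and $\cT_c$ is the subtree rooted at $c$. For a forest, let $m_t(\cT,F)$ be the product of $\E X_{\cT'}(t)$ over its trees $\cT'$. We regard it as a function of $F=\prod_vf_v(\theta_v,\omega_v)$ and extend it linearly to finite sums of such products. If $\cT$ has no edges, $m_t(\cT,F)$ is the expectation of $F$ over independent copies of $(\theta_t,\omega)$.

The Wick bound $\|\wick{Y_1\cdots Y_r}\|_2\le\sqrt{r!}\,\prod_a\|Y_a\|_2$ and the isometry of $\cW$ give
\begin{equation}
\label{eq:apriori}
|m_t(\cT,\textstyle\prod_vf_v)|\le C_\cT\prod_v\|f_v\|_\infty .
\end{equation}
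The constant depends only on the shape of $\cT$. It does not depend on $t$, $H$ or any other parameter, and this is what will make our estimates uniform in time.

There are three \emph{moves} at a vertex $v$, each involving a second vertex $u$ and a coefficient $j$:
\begin{itemize}
\item a \emph{mean move} adds a new isolated vertex $u$, with $j=J_0$;
\item an \emph{opening} adds a new child $u$ of $v$, with $j=g$;
\item a \emph{closing} deletes the edge from $v$ to one of its children $u$, with $j=g$.
\end{itemize}
Write $\cT'$ for the resulting forest and $\partial_v=\partial/\partial\theta_v$.

\begin{proposition}
\label{prop:hierarchy}
For every forest $\cT$ and every $F$,
\begin{equation}
\label{eq:hierarchy}
\frac{d}{dt}m_t(\cT,F)=\sum_vm_t\big(\cT,(\omega_v\partial_v+D\partial_v^2)F\big)
+\sum_v\sum_{\text{moves at }v}j\;m_t\big(\cT',H(\theta_v-\theta_u)\,\partial_vF\big).
\end{equation}
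\end{proposition}

\begin{proof}
We show by induction on the height that the drift of $X_\cT$ is given by the same sum, with the tree containing the root left unaveraged. The root label has zero bracket with the Wick product. Its drift is $\omega f'+Df''+Gf'$, where
\[
G(t,\theta_t)=\sum_mh_m\ee^{\ii m\theta_t}\big[J_0\E\ee^{-\ii m\theta_t}+g\cW\ee^{-\ii m\theta_t}\big].
\]
The $J_0$ term is the mean move. Multiply the $g$ term by the Wick product and use \eqref{eq:wick}. The first term is the opening. Each contraction gives the factor $\E[\ee^{-\ii m\theta_t}X_{\cT_c}]$, which is the closing of the edge to $c$.

The terms at the other vertices come from \eqref{eq:leibniz} and the induction hypothesis, since deterministic factors pass through $\cW$. All stochastic integrands are bounded by polynomials in Gaussians with bounded moments, and the integrators have deterministic brackets. The stochastic integrals are therefore $L^2$ martingales. Take expectations, and use the product rule for forests.
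\end{proof}

\section{High-Harmonic Limit: The Random Channel as a Mean Channel}
\label{sec:limit}

\subsection{The universality theorem}

Rescale time so that $D=1$. Fix a compactly supported frequency distribution $p$, a real number $\nu\ne0$ and a complex trigonometric polynomial $A$. For a small $n>0$ and an integer $k\ge n^{-9}$, take
\begin{equation}
\label{eq:design}
H(\Delta)=\varepsilon k\big[A(\Delta)\ee^{\ii k\Delta}+\text{c.c.}\big],\qquad
\varepsilon=(nk)^{-1/4},\qquad
\omega\sim(1-n)\,p+n\,\delta_{\nu k}.
\end{equation}
The oscillators of frequency $\nu k$ are the \emph{mediators}, and the others are the \emph{majority}. Let $\rho_t$ be the law of $(\theta_t,\omega)$ conditioned on the majority. It is within $n$ of the unconditioned law in total variation.

Let $\mathcal P$ be the compact space of laws on $S^1\times\operatorname{supp}p$ with frequency marginal $p$, and let $d$ be a metric for weak convergence on it. The target dynamics is the Kuramoto--Daido equation
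\begin{equation}
\label{eq:KD}
\partial_t\rho=\partial_\theta^2\rho-\partial_\theta\big[(\omega+g^4\,\Gamma*\rho)\,\rho\big].
\end{equation}
Its weak solutions are unique and form a continuous semiflow $U_t$ on $\mathcal P$~\cite{Sznitman,DPdH}. A constant in $\Gamma$ only rotates the frame, so we assume that $\Gamma$ has zero mean.

\begin{theorem}
\label{thm:universal}
Let $\Gamma$ be a real trigonometric polynomial of zero mean. There is a trigonometric polynomial $A$, depending only on $\Gamma$ and $\nu$, with the following property. For all $g,J,T,\eta>0$ there is $n_0>0$ such that, if $n\le n_0$, $k\ge n^{-9}$ and $|J_0|\le J$, then the network \eqref{eq:design} satisfies
\begin{equation}
\label{eq:shadow}
\sup_{s\ge0}\;\sup_{0\le t\le T}d\big(\tilde\rho_{s+t},U_t\tilde\rho_s\big)\le\eta
\end{equation}
for every initial law. Here $\tilde\rho_t$ is $\rho_t$ viewed in a frame rotating at a constant speed $c$, which does not depend on the initial law.
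\end{theorem}

The case $J_0=0$ is included, and $H$ has no harmonic below $k-\deg A$. The proof occupies the next four subsections. We will use the relations
\begin{equation}
\label{eq:scales}
\varepsilon\le n^2,\qquad nk\varepsilon^4=1,\qquad k\varepsilon^5\le n,\qquad k^{-1}=n\varepsilon^4 .
\end{equation}
Constants in $O(\cdot)$ may depend on $A,p,\nu,g,J$ and a test function. They do not depend on $n$, $k$, $t$ or the initial law. We write $\dot O(r)$ for the time derivative of an absolutely continuous function that is $O(r)$.

\subsection{Elimination of the fast moments}

Put $w=\nu$ for a mediator and $w=0$ otherwise, so that $\omega=kw+O(1)$. An \emph{envelope} $\Phi$ is a finite sum of products of functions $\ee^{\ii q\theta_v}\chi(\omega_v)$. The number of terms, the integers $q$ and the norms $\|\chi\|_\infty$ are required to be bounded independently of $n$ and $k$. For integers $\sigma=(\sigma_v)$, set
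\[
M(\cT,\sigma,\Phi)=m_t\big(\cT,\Phi\,\ee^{\ii k\sum_v\sigma_v\theta_v}\big),\qquad
\Lambda=\sum_v(\sigma_v^2-\ii\sigma_vw_v).
\]
By \eqref{eq:apriori}, every such $M$ is $O(1)$.

Write $A_+=A$ and $A_-=\overline A$. Each move now has a sign $s=\pm1$. It multiplies the envelope by $A_s(\theta_v-\theta_u)$, adds $s$ to $\sigma_v$ and subtracts $s$ from $\sigma_u$. A new vertex starts from $\sigma_u=0$. In \eqref{eq:hierarchy}, the terms in which a derivative falls on $\Phi$ are $O(k)$, and so are those containing $\omega-kw$. Hence
\[
k^{-2}\frac{d}{dt}M(\cT,\sigma,\Phi)=-M(\cT,\sigma,\Lambda\Phi)+\ii\varepsilon\sum_{\rm moves}j\,\sigma_v\,M(\cT',\sigma',A_s\Phi)+O(k^{-1}).
\]
If $\sigma\ne0$, then $\operatorname{Re}\Lambda\ge1$. Since each $w_v$ takes only two values, $\Phi/\Lambda$ is again an envelope. Substituting it for $\Phi$ gives
\begin{equation}
\label{eq:elim}
M(\cT,\sigma,\Phi)=\ii\varepsilon\sum_{\rm moves}j\,\sigma_v\,M(\cT',\sigma',A_s\Phi/\Lambda)+O(k^{-1})+\dot O(k^{-2}).
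\end{equation}

Let $f$ be an envelope on a single vertex, numbered $1$. By \eqref{eq:hierarchy}, $\frac{d}{dt}\E f$ equals $\E[\omega f'+f'']$ plus a sum over first moves, each with the prefactor $\varepsilon kj$. Apply \eqref{eq:elim} to every term with $\sigma\ne0$, and repeat, four times in all. A term stops as soon as $\sigma=0$. A history of $l$ moves has size $O(k\varepsilon^l)$, so the histories of five moves contribute $O(n)$. The remainders in \eqref{eq:elim} contribute $O(\varepsilon)+\dot O(\varepsilon/k)$.

To identify the histories that stop, link each new vertex $u$ to the vertex $v$ at which it was created. The links form a tree. The sum of $\sigma$ over $u$ and its descendants equals minus the sum of the signs of the moves along the link $(v,u)$. A link created by a mean move is used once, and any other link is used at most twice. Thus $\sigma=0$ exactly when every link has been opened and then closed with the opposite sign. In particular, $J_0$ occurs in no history that stops.

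In a history that stops, the forest has no edges left, and each link carries the factor $K_{vu}=K(\theta_v-\theta_u)$, where $K=|A|^2$. With at most four moves, the links form a single edge, a path $1\to2\to3$, or a star centered at $1$. We obtain
\begin{align}
\label{eq:expansion}
\frac{d}{dt}\E f={}&\E[\omega f'+f'']+g^2k\varepsilon^2\,\E\big[f'K_{12}\,\varphi(w_1-w_2)\big]\nonumber\\
&+g^4k\varepsilon^4\,\E\big[f'K_{12}\big\{K_{23}\,\mathsf P(w_1-w_2,w_2-w_3)+K_{13}\,\mathsf S(w_1-w_2,w_1-w_3)\big\}\big]
+O(n)+\dot O(\varepsilon/k).
\end{align}
Here the expectations are over independent copies of $(\theta_t,\omega)$, with $f'$ evaluated at the first, and $\varphi,\mathsf P,\mathsf S$ are the summed weights of the three shapes.

\subsection{The weights}

Every move after the first contributes the factor $\ii\sigma_v/\Lambda$, evaluated just before the move. Reversing all signs conjugates this factor. We may therefore give the first move the sign $+$ and take twice the real part.

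Put $\ell(x)=2-\ii x$ and $x=w_1-w_2$. After the first move, $\sigma=(1,-1)$ and $\Lambda=\ell(x)$. Closing the edge at once gives the drag
\begin{equation}
\varphi(x)=2\operatorname{Re}\frac{\ii}{\ell(x)}=-\frac{2x}{4+x^2}.
\end{equation}

For the path, put $y=w_2-w_3$. Opening $(2,3)$ with sign $r$ contributes $-\ii/\ell(x)$. It leads to $\sigma=(1,r-1,-r)$ and $\Lambda=\ell(x+ry)+(r-1)^2$. Closing $(2,3)$ next has numerator $\ii(r-1)$ and leads to $(1,-1,0)$, after which the last move gives $\ii/\ell(x)$. Closing $(1,2)$ next has numerator $\ii$ and leads to $(0,r,-r)$, after which the last move gives $\ii r/\ell(ry)$. Hence
\begin{equation}
\mathsf P(x,y)=2\operatorname{Re}\sum_{r=\pm1}\frac{\ii}{\ell(x)\,[\ell(x+ry)+(r-1)^2]}\Big[\frac{r-1}{\ell(x)}+\frac{r}{\ell(ry)}\Big].
\end{equation}

For the star, put $y=w_1-w_3$. Opening $(1,3)$ with sign $r$ contributes $\ii/\ell(x)$ and leads to $\sigma=(1+r,-1,-r)$. The next move has numerator $\ii(1+r)$, so only $r=1$ survives. The two orders of closing give
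\begin{equation}
\mathsf S(x,y)=2\operatorname{Re}\frac{-2\ii}{\ell(x)\,[\ell(x+y)+4]}\Big[\frac1{\ell(x)}+\frac1{\ell(y)}\Big].
\end{equation}

Note that $\varphi(0)=\mathsf P(0,0)=\mathsf S(0,0)=0$, so the majority has no effect on itself at these orders. With $z=2+\ii\nu$, the two combinations that we need are
\begin{align}
\alpha&:=\mathsf P(0,-\nu)+\mathsf S(-\nu,0)+\mathsf S(0,-\nu)
=\operatorname{Re}\,\ii\Big[\frac1{z^2}+\frac{z+1}{z(z+4)}-\frac{(z+2)^2}{z^2(z+4)}\Big]
=\frac{-16\nu}{(4+\nu^2)(36+\nu^2)},\label{eq:alpha}\\
\beta&:=\frac{\varphi(\nu)^2}{\nu}+\mathsf P(-\nu,\nu)
=\frac{4\nu}{(4+\nu^2)^2}+3\operatorname{Im}\frac1{z^2(z+1)}
=\frac{\nu(7\nu^2-12)}{(4+\nu^2)^2(9+\nu^2)}.\label{eq:beta}
\end{align}

\subsection{Averaging over the mediators}

Let $\mu$ be the law of $\theta_t$ conditioned on the mediators, and put $\mu_q=\langle\ee^{\ii q\theta}\rangle_\mu$. First apply \eqref{eq:expansion} to a function $f$ supported on the majority. The fourth-order terms with no mediator vanish. Those with one mediator have weight $k\varepsilon^4n(1-n)=1-n$, and those with two are $O(n)$. Therefore
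\begin{equation}
\label{eq:majority}
\frac{d}{dt}\langle f\rangle_\rho=\langle\omega f'+f''\rangle_\rho+\frac{g^2\varphi(-\nu)}{\varepsilon^2}\langle f'\,K*\mu\rangle_\rho+g^4\langle f'V\rangle_\rho+O(n)+\dot O(\varepsilon/k),
\end{equation}
where
\[
V=\mathsf P(-\nu,\nu)\,K*\big((K*\rho)\mu\big)+\mathsf P(0,-\nu)\,K*\big((K*\mu)\rho\big)+[\mathsf S(-\nu,0)+\mathsf S(0,-\nu)](K*\mu)(K*\rho).
\]

Next apply \eqref{eq:expansion} to $\ee^{\ii q\theta}$ restricted to the mediators, and divide by $nk$. Using \eqref{eq:scales},
\begin{equation}
\label{eq:mediator}
k^{-1}\frac{d}{dt}\big[\mu_q+O(\varepsilon^5)\big]=\ii q\big[\nu\mu_q+g^2\varepsilon^2\varphi(\nu)\langle\ee^{\ii q\theta}K*\rho\rangle_\mu\big]+O(n\varepsilon^2).
\end{equation}

Let $\Psi$ be a fixed polynomial in moments $\langle f\rangle_\rho$. By \eqref{eq:majority}, after a correction of size $O(\varepsilon/k)$ its derivative is $O(\varepsilon^{-2})$. Multiply \eqref{eq:mediator} by the corrected $\Psi$ and use the product rule. Since $k^{-1}\varepsilon^{-2}=n\varepsilon^2$, we find for $q\ne0$ that
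\begin{equation}
\label{eq:average}
\Psi\mu_q=-g^2\varepsilon^2\frac{\varphi(\nu)}{\nu}\,\Psi\,\langle\ee^{\ii q\theta}K*\rho\rangle_\mu+O(n\varepsilon^2)+\dot O(k^{-1}).
\end{equation}
In particular, $\Psi\mu_q=O(\varepsilon^2)+\dot O(k^{-1})$ for $q\ne0$. The term $\langle f'V\rangle_\rho$ and the right side of \eqref{eq:average} are linear in $\mu$, with coefficients of the form $\Psi$. In both of them we may thus replace $\mu$ by the uniform measure, within the errors already present.

Write $K=\sum_qK_q\ee^{\ii q\Delta}$ and $K^{(2)}=\sum_qK_q^2\ee^{\ii q\Delta}$. The replacement turns $V$ into $\mathsf P(-\nu,\nu)K^{(2)}*\rho+\alpha K_0\,K*\rho$. In the second term on the right of \eqref{eq:majority}, Eq.~\eqref{eq:average} replaces $K*\mu$ by
\[
K_0-g^2\varepsilon^2\frac{\varphi(\nu)}{\nu}\big(K^{(2)}*\rho-K_0^2\big),
\]
and the resulting error in \eqref{eq:majority} is $O(n)+\dot O(n\varepsilon^2)$. Since $\varphi$ is odd, collecting terms gives
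\begin{equation}
\label{eq:effective}
\frac{d}{dt}\langle f\rangle_\rho=\big\langle f''+(\omega+c+g^4\,\Gamma_A*\rho)f'\big\rangle_\rho+O(n)+\dot O(n\varepsilon^2).
\end{equation}
Here $c=O(\varepsilon^{-2})$ is a constant, and
\begin{equation}
\label{eq:GammaA}
\Gamma_A(\Delta)=\sum_{q\ne0}\big(\alpha K_0K_q+\beta K_q^2\big)\ee^{\ii q\Delta}.
\end{equation}

\subsection{Completion of the proof}

We first choose $A$. Let $\Gamma_q$ be the Fourier coefficients of $\Gamma$. By \eqref{eq:alpha}, $\alpha\ne0$. For large $K_0>0$, the equation $\alpha K_0K_q+\beta K_q^2=\Gamma_q$ therefore has a unique root $K_q=O(1/K_0)$. These roots satisfy $K_{-q}=\overline{K_q}$, and only finitely many are nonzero. For large $K_0$, the function $K$ is thus a positive trigonometric polynomial. The Fej\'er--Riesz theorem gives $K=|A|^2$, and then $\Gamma_A=\Gamma$.

Take $f=\ee^{\ii q\theta}\chi(\omega)$ with $\chi$ continuous, and multiply \eqref{eq:effective} by $\ee^{-\ii qct}$. This removes $c$ and passes to the rotating frame. Moving the exponential inside the term $\dot O(n\varepsilon^2)$ costs $O(|c|n\varepsilon^2)=O(n)$. Hence, for all $s,t\ge0$,
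\begin{equation}
\label{eq:weak}
\Big|\langle f\rangle_{\tilde\rho_{s+t}}-\langle f\rangle_{\tilde\rho_s}-\int_s^{s+t}\big\langle f''+(\omega+g^4\,\Gamma*\tilde\rho_u)f'\big\rangle_{\tilde\rho_u}du\Big|\le C_f\,n\,(1+t).
\end{equation}

Suppose that \eqref{eq:shadow} fails along a sequence with $n\to0$, for some choices of $k$, $J_0$, $s$ and the initial law. By \eqref{eq:weak}, the paths $t\mapsto\tilde\rho_{s+t}$ on $[0,T]$ are asymptotically equicontinuous in the compact space $\mathcal P$. A subsequence converges uniformly, and by \eqref{eq:weak} its limit is a weak solution of \eqref{eq:KD}. By uniqueness and continuity of the semiflow, the paths $U_t\tilde\rho_s$ converge uniformly to the same limit. This contradiction proves Theorem~\ref{thm:universal}.\qed

\subsection{Persistence of attractors}

Because \eqref{eq:shadow} is uniform in $s$, the usual argument for pseudotrajectories~\cite{BenaimHirsch} gives control for all time.

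\begin{corollary}
\label{cor:attractor}
Let $\mathcal K\subset\mathcal P$ be compact, and let $\mathcal A$ be a compact subset of its interior. Suppose that $\sup_{\rho\in\mathcal K}d(U_t\rho,\mathcal A)\to0$ as $t\to\infty$. For every $\eta>0$ there are $T$ and $n_0$ such that, for the networks of Theorem~\ref{thm:universal}, $\rho_0\in\mathcal K$ implies $d(\tilde\rho_t,\mathcal A)\le\eta$ for all $t\ge T$.
\end{corollary}

\begin{proof}
Decrease $\eta$ until the closed $\eta$-neighborhood of $\mathcal A$ lies in $\mathcal K$. Choose $T$ such that $d(U_t\rho,\mathcal A)\le\eta/2$ for $t\ge T$ and $\rho\in\mathcal K$. Apply Theorem~\ref{thm:universal} with $2T$ and $\eta/2$. If $\tilde\rho_{jT}\in\mathcal K$, then $\tilde\rho_t$ is within $\eta$ of $\mathcal A$ on $[(j+1)T,(j+2)T]$. In particular $\tilde\rho_{(j+1)T}\in\mathcal K$, and induction on $j$ finishes the proof.
\end{proof}

\section{A Kuramoto Transition Driven by Disorder}
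\label{sec:example}

\subsection{Two harmonics and two frequencies}

Choose $\nu=-\sqrt{12/7}$. Then $\beta=0$ and $\alpha=49|\nu|/660>0$. Put $a=(2\alpha)^{-1/4}$, and consider the network with $D=1$ and
\begin{equation}
\label{eq:example}
H(\Delta)=2a\,n^{-1/4}k^{3/4}\big[\cos k\Delta-\sin(k+1)\Delta\big],\qquad
\omega\sim(1-n)\,\delta_0+n\,\delta_{\nu k}.
\end{equation}
Let $R(g)$ be the largest root of $R=I_1(2g^4R)/I_0(2g^4R)$, where $I_0$ and $I_1$ are modified Bessel functions. This is the order parameter of the noisy Kuramoto model with coupling $2g^4$. It is zero for $g\le1$, positive for $g>1$, and tends to $1$ as $g\to\infty$.

\begin{theorem}
\label{thm:example}
For all $g,J,\eta>0$ there are $T$ and $n_0$ such that the network \eqref{eq:example}, with $n\le n_0$, $k\ge n^{-9}$ and $|J_0|\le J$, satisfies
\[
\big|\,|Z_1(t)|-R(g)\big|\le\eta\qquad\text{for all }t\ge T .
\]
For $g\le1$ this holds for every initial law. For $g>1$ it holds whenever $|Z_1(0)|\ge\eta$.
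\end{theorem}

\begin{proof}
This is \eqref{eq:design} with $A=a(1+\ii\ee^{\ii\Delta})$. Then $K=2a^2(1-\sin\Delta)$, and \eqref{eq:GammaA} gives $\Gamma_A=-4\alpha a^4\sin\Delta=-2\sin\Delta$. So \eqref{eq:KD} is the noisy Kuramoto equation for identical oscillators.

We use the following facts from Ref.~\cite[Sec.~4 and Propositions 4.1 and 4.4]{GPP}. The equilibria are the uniform law and, for $g>1$, one circle of laws with $|Z_1|=R(g)$. The limit set of every orbit consists of equilibria. For $g>1$, an orbit with $Z_1\ne0$ does not converge to the uniform law. The free energy $\mathcal E(\rho)=\int\rho\log\rho-g^4|Z_1|^2$ is nonincreasing along orbits.

For $g\le1$, let $\mathcal A$ consist of the uniform law and let $\mathcal K=\mathcal P$. For $g>1$, assume without loss that $\eta<R(g)$, let $\mathcal A$ be the circle, and let $\mathcal K=\{\rho:|\langle\ee^{\ii\theta}\rangle_\rho|\ge\eta/2\}$. In both cases $\mathcal A$ is the set of minimizers of $\mathcal E$, and $\mathcal E(U_t\rho)$ decreases to $\min\mathcal E$ for each $\rho\in\mathcal K$.

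For $t>0$, parabolic smoothing makes $\mathcal E(U_t\rho)$ continuous in $\rho$. By Dini's theorem, the convergence is uniform on $\mathcal K$. Since $\mathcal E$ is lower semicontinuous on the compact space $\mathcal P$, it follows that $\sup_{\rho\in\mathcal K}d(U_t\rho,\mathcal A)\to0$. Now apply Corollary~\ref{cor:attractor}, and note that $Z_1(t)$ differs from $\langle\ee^{\ii\theta}\rangle_{\rho_t}$ by at most $2n$.
\end{proof}

The large amplitude in \eqref{eq:example} reflects the choice $D=1$. If time is measured in units of $1/k$, the frequencies are $0$ and $\nu$, the noise level is $1/k$, and $H$ has amplitude $O((nk)^{-1/4})$. Fix a small $n$ and let $k\to\infty$. For this fixed two-point frequency distribution, arbitrarily weak zero-mean disorder then sustains synchrony, provided the noise is weak enough.

The same argument shows two limits of Theorem~\ref{thm:barrier}. First, take $k$ odd and $A=a(1+\ii\ee^{2\ii\Delta})$. Then $H$ has only odd harmonics and $\Gamma_A=-2\sin2\Delta$. In the limit \eqref{eq:KD}, the doubled phase obeys a Kuramoto equation that is supercritical for $g^4>2$. So $|Z_2|$ can stay bounded away from zero at $J_0=0$, and the restriction to odd $m$ is necessary.

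Second, take $H=-\sin$, identical oscillators, $D=1$ and $J_0=4$. Equation~\eqref{eq:dmft} gives the weak form of the supercritical Kuramoto equation with an error $O(g)$ per unit time. The same compactness and induction show that synchrony persists for small $g$. The condition $|J_0|\le g$ therefore cannot be replaced by $|J_0|\le Cg$ for large $C$.

\subsection{Scope and relation to prior work}

Order produced by randomness is known in other settings. The closest is the Potts spin glass, where centered couplings induce ferromagnetic order when there are many colors~\cite{ES,Mourrat}. That is an equilibrium effect of reciprocal couplings, and it relies on a Gibbs measure that has no analogue in \eqref{eq:model}. Worsfold and Rogers~\cite{WR} synchronize oscillators through independent noises whose amplitude is a prescribed function of the mean field. Hermann and Touboul~\cite{HT} find oscillations induced by disorder in neural networks with nonzero mean couplings. For random couplings of size $1/N$, Pikovsky and Smirnov~\cite{PS} argue that only the averaged coupling function matters. We know of no earlier proof of synchronization by independent zero-mean quenched couplings, or of their universality.

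The ratio in Theorem~\ref{thm:barrier} is the one at which an outlier eigenvalue of $W$ leaves the circular bulk~\cite{Tao}. The proof adapts the Kesten--Stigum type of estimate used for broadcasting on trees~\cite{EKPS} and for first-order algorithms~\cite{CMW}. Hierarchies indexed by trees appear in the mean-field theory of non-exchangeable systems~\cite{JPS}, and Gaussian tree diagrams in the analysis of iterative algorithms~\cite{JP}. The elimination in \eqref{eq:elim} is a version of the perturbed test function method~\cite{Kurtz}.

\section{Discussion}
\label{sec:discussion}

For coupling functions with only odd harmonics, noisy oscillators need a mean coupling larger than the disorder in order to synchronize. For general coupling functions they need none, and zero-mean networks can approximate every noisy Kuramoto--Daido model with polynomial coupling and bounded frequencies. This bears on the prediction of synchrony from phase response curves. When $g>0$, the beat between harmonics $k$ and $k+1$ can control $Z_1$ even though $h_1=\dots=h_{k-1}=0$. No fixed number of Fourier coefficients therefore decides synchronization for all frequency distributions.

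Several questions remain open. Our construction needs detuned oscillators and very high harmonics, and we make no claim that measured response curves lie in this regime. We do not know whether zero-mean disorder can synchronize exactly identical oscillators, nor whether the constant $1$ in $|J_0|\le g$ is optimal. Theorem~\ref{thm:example} locates the transition only up to an arbitrarily small error, and it does not cover initial coherence below that error. Finally, all our long-time statements take $N\to\infty$ first. The lifetime of the synchronized state at finite $N$ is not addressed.

\end{document}
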